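# Feedback Capacity of Parallel ACGN Channels and Time Reversal: The Sharp Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversing a stationary Gaussian noise in time changes neither its entropy rate nor the capacity without feedback. We ask whether it changes the feedback capacity of $n$ parallel additive colored Gaussian noise (ACGN) channels. It does, as soon as $n\ge2$. We express the largest possible change $\Delta_n$ exactly, for every $n$, through an extremal problem for one scalar analytic function. For $n\geq 2$ it lies strictly between $n/2-0.23$ and $n/2$ bits, and in nats
$$\Delta_n=\frac n2\ln2-\frac{\pi^2}{36n}+O(n^{-2}).$$
We also construct noises for which feedback is nearly worthless in one direction of time, while in the other it gains almost the half bit per channel allowed by the Cover–Pombra bound.

## I. Introduction

Cover and Pombra [2] gave a multi-letter formula for the feedback capacity of ACGN channels, and Kim [3] gave a stationary formula for a single channel. Later work on a single channel includes [4]–[7]. For parallel channels, computational methods appear in [8], and Sabag, Kostina and Hassibi [9] express the capacity as a finite convex program. Fang and Zhu [1] obtain lower bounds and power allocation policies from a Kalman filter built on an auto-regressive moving average (ARMA) model of the noise.

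The model in [1] singles out a direction of time, since it expresses the noise through its forward innovations. The choice is invisible in the cases worked out there (white noise, independent channels, and a single channel), because those noises are reversible. Correlated parallel noises generally are not. Does the feedback capacity depend on the direction in which the noise is played, and by how much?

Reversal preserves the capacity without feedback, so the half-bit bound of [2] limits the change to $n/2$ bits. We know of no other result on this question. Theorem 1 characterizes the largest change exactly. Theorem 2 shows that it is below $n/2$ bits for every $n$, and finds the leading term of the deficit. The mechanism is that matrix filters do not commute: for suitable cascades, reversing time amounts to reversing the order of the stages.

The closest precedents come from control and estimation. Georgiou and Smith [10] studied the arrow of time in feedback control. Chen, Karlsson and Georgiou [11] discuss rank-deficient vector processes that are deterministic in only one direction of time. Our noises have full rank, and the quantity compared is a capacity.

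Section II sets up the problem and records the capacity formulas we need. Section III contains the new results, and Section IV concludes.

## II. Preliminaries

Logarithms are natural. The variable $z$ is the unit delay, and $\int$ denotes the mean over the unit circle $\mathbb T=\{e^{i\theta}:|\theta|\le\pi\}$. A matrix $G$ has Frobenius norm $|G|$ and singular values $\sigma_j(G)$. For the Hardy spaces $\mathcal H^p$, see [12].

Filters, spectra, and members of $L^p$ and $\mathcal H^p$ are taken to be conjugate-symmetric, that is, $G(\bar z)=\overline{G(z)}$. Measurable choices are made on the upper half circle and extended by conjugation.

**Definition 1.** A *filter* is an $n\times n$ function that is analytic and invertible on a neighborhood of the closed unit disc. Driven by standard white Gaussian noise $\mathbf w$, a filter $H$ produces a noise $\mathbf v$ with spectrum $S=HH^*$. The noise is ARMA if $H$ is rational, and a moving average if $H$ is a polynomial.

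### A. Feedback Capacity

The channel is $\mathbf y_k=\mathbf x_k+\mathbf v_k\in\mathbb R^n$, with total average power $P$. Write $C(S,P)$ for its capacity without feedback. By [2] (see [9] for the vector form),
$$C_{\rm f}(S,P)=\lim_{N\to\infty}\max\frac1{2N}\ln\frac{\det\operatorname{cov}(\mathbf y_1,\dots,\mathbf y_N)}{\det\operatorname{cov}(\mathbf v_1,\dots,\mathbf v_N)}.$$
The maximum is over inputs of average power at most $P$ that are the sum of a strictly causal linear function of the noise and an independent Gaussian signal.

The next two propositions are vector forms of Kim's formula and its dual (compare [3]–[5], [8]). We include proofs for completeness.

**Proposition 1.** *We have*
$$2C_{\rm f}(S,P)=\sup\int\ln\det\big[(H+X)(H+X)^*+V\big]-\int\ln\det S,\tag{1}$$
*where $X\in z\mathcal H^2$, $V\succeq0$, and $\int(|X|^2+\operatorname{tr}V)\le P$. Moreover, $C_{\rm f}$ is concave in $P$ and nonincreasing in $S$ for the order $\preceq$.*

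*Proof.* The matrix in brackets is affine in $(X,\,V+XX^*)$, and the constraints are convex in these variables. So the right side of (1) is concave, hence continuous, in $P>0$.

By approximation, we may restrict it to $X=BH$ with $B$ a polynomial vanishing at $0$, and to trigonometric polynomials $V\succ0$. From time $1$ on, send $B\mathbf v$ plus an independent signal of spectrum $V$. The output covariance is uniformly positive, and is block Toeplitz up to a perturbation of bounded rank and norm. The block Szegő theorem gives "$\ge$" in (1).

Conversely, take any admissible input of length $N$. Put $\hat{\mathbf x}=N^{-1/2}\sum_{k=1}^N\mathbf x_kz^k$, and likewise for the other signals. Set
$$X=\mathbb E\,\hat{\mathbf x}\hat{\mathbf w}^*,\qquad V=\mathbb E\,\hat{\mathbf x}\hat{\mathbf x}^*-XX^*.$$
Strict causality gives $X\in z\mathcal H^2$, and $\mathbb E\,\hat{\mathbf w}\hat{\mathbf w}^*=I$ gives $V\succeq0$. Thus $(X,V)$ is feasible. Since $\int\mathbb E|\hat{\mathbf v}-H\hat{\mathbf w}|^2=O(1/N)$, the function $\Sigma=\mathbb E\,\hat{\mathbf y}\hat{\mathbf y}^*$ differs from the bracket in (1) by $o(1)$ in $L^1$.

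Concatenating independent output blocks and shifting them uniformly at random gives a stationary process with spectrum $\Sigma$. The Gaussian maximum entropy property then yields
$$N^{-1}\ln\det\operatorname{cov}(\mathbf y_1,\dots,\mathbf y_N)\le\int\ln\det\Sigma.$$
Add $\varepsilon I$ to $\Sigma$ and $V$. Since $\ln\det$ is Lipschitz on matrices $\succeq\varepsilon I$, letting $N\to\infty$ and then $\varepsilon\to0$ gives "$\le$".

Finally, for $X=BH$ and $V\succ0$, the objective in (1) equals
$$\int\ln\det V+\int\ln\det\big[S^{-1}+(I+B)^*V^{-1}(I+B)\big].$$
This decreases with $S$, while the power $\int\operatorname{tr}(BSB^*+V)$ increases. ∎

Let $\omega(r)=r^2$ for $0\le r\le1$ and $\omega(r)=1+2\ln r$ for $r\ge1$. Water-filling at level one gives
$$W(G):=\sum_j\omega(\sigma_j(G))=n+\max_{V\succeq0}\big[\ln\det(GG^*+V)-\operatorname{tr}V\big],\tag{2}$$
with maximizer $V=(I-GG^*)_+$. Define also
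$$\Psi(E)=\max_Y\big[W(E+Y)-|Y|^2\big]=\sum_j\max_{s\ge0}\big[\omega(\sigma_j(E)+s)-s^2\big].$$
The second equality follows from von Neumann's trace inequality [13]. Both $W$ and $\Psi$ are continuous and nondecreasing in each singular value. Since $\omega(r)\le r^2$ and $\omega$ is $2$-Lipschitz,
$$\Psi(0)=0,\qquad W\le\Psi\le W+n,\qquad |W(G+Y)-W(G)|\le2\sqrt n\,|Y|.\tag{3}$$

**Proposition 2.** *Let $J(S)=\sup_{P>0}[2C_{\rm f}(S,P)-P]$. Then $J(S)=L(H)-n-\int\ln\det S$, where*
$$L(H)=\sup_{X\in z\mathcal H^2}\int\big[W(H+X)-|X|^2\big]=\min_{\Phi\in\mathcal H^2}\int\big[\Psi(H-\Phi^*)+|\Phi|^2\big].\tag{4}$$

*Proof.* The first expression follows from (1) and (2). Its objective is continuous on $L^2$. It is also concave, because $r^2-\omega(r)$ is convex and nondecreasing, which makes $|G|^2-W(G)$ convex.

The orthogonal complement of $z\mathcal H^2$ is $\{\Phi^*:\Phi\in\mathcal H^2\}$. By the Hahn–Banach theorem,
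$$L(H)=\min_\Phi\sup_{X\in L^2}\int\big[W(H+X)-|X|^2-2\operatorname{Re}\operatorname{tr}(X\Phi)\big].$$
Substitute $Y=X+\Phi^*$ and maximize pointwise. The maximizing $Y$ is bounded by (3), so it is admissible. ∎

### B. Time Reversal

The reversed noise $\{\mathbf v_{-k}\}$ has spectrum $S^{\rm T}$. Its eigenvalues are those of $S$, so $C(S^{\rm T},P)=C(S,P)$.

**Definition 2.** The *time-reversal gap* is
$$\Delta_n=\sup\big[C_{\rm f}(S,P)-C_{\rm f}(S^{\rm T},P)\big],$$
taken over all $n$-channel ARMA noises and all $P>0$.

An ARMA spectrum has two factorizations by filters, $S=HH^*=K^*K$. The determinants of $H$ and $K$ have no zeros in the disc and have equal moduli on $\mathbb T$. After changing the sign of a row of $K$ if necessary, $\det H=\det K$.

The reversed noise is produced by $K^{\rm T}$, and transposing $X$ in (4) gives $L(K^{\rm T})=L(K)$. It follows that
$$2\Delta_n=\sup_S\big[J(S)-J(S^{\rm T})\big]=\sup_S\big[L(H)-L(K)\big].\tag{5}$$
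In the first equality, "$\ge$" is immediate from the definition of $J$. For "$\le$", fix $(S,P)$. The function $2C_{\rm f}(S^{\rm T},\cdot)$ is concave and tends to infinity, so it has a supporting line of positive slope at $P$. Scaling $S$ and $P$ together preserves both capacities and can make this slope one. Then $2C_{\rm f}(S^{\rm T},P)-P=J(S^{\rm T})$, while $2C_{\rm f}(S,P)-P\le J(S)$.

## III. The Time-Reversal Gap of Parallel ACGN Channels

At each frequency, $H$ and $K$ have the same singular values and the same determinant. We will see that these are the only constraints that affect (5). We begin by constructing noises whose two factors are prescribed separately.

### A. Reversing a Cascade of Filters

**Proposition 3.** *Let $\widetilde H,\widetilde K$ be measurable, conjugate-symmetric, diagonal functions on $\mathbb T$ such that almost everywhere*
$$|\widetilde H_{jj}|=|\widetilde K_{jj}|>0\ \text{ for all }j,\qquad\det\widetilde H=\det\widetilde K.$$
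*There are filters $H_\nu,K_\nu$ and numbers $\eta_\nu\to0$ such that $H_\nu\to\widetilde H$ and $K_\nu\to\widetilde K$ almost everywhere, and*
$$K_\nu^*K_\nu\prec H_\nu H_\nu^*\preceq e^{\eta_\nu}K_\nu^*K_\nu\quad\text{on all of }\mathbb T.\tag{6}$$

*Proof.* We first write the two targets as one product read in opposite orders. Choose a traceless, imaginary, diagonal $\Lambda$ with $e^{2\Lambda}=\widetilde H\widetilde K^{-1}$, and a diagonal $M$ with $e^M=\widetilde He^{-\Lambda}$. Then
$$\widetilde H=e^Me^\Lambda,\qquad\widetilde K=e^{-\Lambda}e^M.$$
Write $\Lambda=\sum_{j<n}\lambda_jD_j$ with $D_j=e_je_j^{\rm T}-e_ne_n^{\rm T}$. Let $R_j$ be the rotation by $\pi/4$ in the $(j,n)$ plane, and put $A_j=R_j^{-1}D_jR_j$. Since $R_j^{-2}D_jR_j^2=-D_j$,
$$R_j\,e^{\lambda_jA_j}R_j^{-1}=e^{\lambda_jD_j},\qquad R_j^{-1}e^{\lambda_jA_j}R_j=e^{-\lambda_jD_j}.$$
Hence, with $m=3n-2$,
$$\widetilde H=e^{M_m}\cdots e^{M_1},\qquad\widetilde K=e^{M_1}\cdots e^{M_m}.$$
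Here $M_m=M$ is diagonal. Every other $M_l$ is skew-Hermitian, and is a scalar function times a constant real normal matrix.

Next we make the stages analytic. Choose disjoint sets $\mathcal E_1,\dots,\mathcal E_m\subset\mathbb T$ of small measure, each a conjugate pair of closed arcs. By Lusin's theorem, we may change the $M_l$ on a set of small measure so that they are continuous, vanish on all these arcs, and keep the form just described.

By Mergelyan's theorem [14], a continuous function on a proper closed subset of $\mathbb T$ is a uniform limit of polynomials. Apply this to the scalar functions in $M_l$, and symmetrize to obtain real coefficients. This gives a matrix polynomial $Q_l$ with normal values that is as close to $M_l$ as we wish off $\mathcal E_l$.

Put $H^{(0)}=K^{(0)}=I$ and
$$H^{(l)}=e^{Q_l}H^{(l-1)},\qquad K^{(l)}=K^{(l-1)}e^{Q_l}.$$
These are filters. The functions $\Sigma_l=H^{(l)}H^{(l)*}$ and $\Sigma_l'=K^{(l)*}K^{(l)}$ satisfy
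$$\Sigma_l=e^{Q_l}\Sigma_{l-1}e^{Q_l^*},\qquad\Sigma'_l=e^{Q_l^*}\Sigma'_{l-1}e^{Q_l}.$$
Write $G\sim_\delta G'$ for $e^{-\delta}G'\preceq G\preceq e^\delta G'$. Given $\delta>0$, we choose the $Q_l$ successively so that:

1. $\Sigma_l\sim_{2^l\delta}\Sigma_l'$ on $\mathbb T$.
2. If $l<m$, both $\Sigma_l$ and $\Sigma_l'$ are $\sim_{2^l\delta}I$ off $\mathcal E_1\cup\dots\cup\mathcal E_l$.

Suppose both hold for $l-1$. On $\mathcal E_1\cup\dots\cup\mathcal E_{l-1}$, the earlier stages are already fixed and $Q_l$ can be made arbitrarily small. So property 1 holds there.

At every other point, property 2 shows that $\Sigma_l$ and $\Sigma_l'$ are both $\sim_{2^{l-1}\delta}$ to the single matrix $e^{Q_l}e^{Q_l^*}=e^{Q_l^*}e^{Q_l}$. This gives property 1 there, however large $Q_l$ is on $\mathcal E_l$. For $l<m$ that matrix is arbitrarily close to $I$ off $\mathcal E_l$, which gives property 2.

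The filters $e^{2^m\delta}H^{(m)}$ and $K^{(m)}$ satisfy (6) with $\eta=3\cdot2^m\delta$. As $\delta$, the approximation errors and the exceptional sets shrink, these filters converge in measure to $\widetilde H$ and $\widetilde K$. Pass to a subsequence. ∎

### B. An Exact Formula for the Gap

For $a\in\mathbb C$, define
$$c(a)=\ln2+|a|-\omega\Big(\sqrt{|a|+\operatorname{Re}a}\Big),\qquad c_n(a)=\min_{a_1\cdots a_n=a}\ \sum_{j=1}^nc(a_j).$$
On the region $\Pi=\{a:|a|+\operatorname{Re}a\le1\}$, we have $c(a)=\ln2-\operatorname{Re}a\ge\ln2-\frac12$. For $|\tau|<\pi$,
$$c(e^{t+i\tau})\le\ell(t,\tau):=e^t-1-t-2\ln\cos\frac\tau2,\tag{7}$$
with equality outside $\Pi$. These formulas give
$$0\le c(a)\le\ln2+|a|,\qquad c(a)\ge|a|-1-\ln|a|\ \text{ for }|a|\ge1.\tag{8}$$
In particular, the minimum defining $c_n$ is attained, and $c_n(a)\le n(\ln2+|a|^{1/n})$.

**Proposition 4.** *Let $H,K$ be invertible $n\times n$ matrices with $HH^*=K^*K$ and $\det H=\det K$. For all $n\times n$ matrices $X,\Phi$,*
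$$W(H+X)-|X|^2-\Psi(K-\Phi^*)-|\Phi|^2\le n\ln2-c_n\big(\det(2X\Phi)\big).\tag{9}$$

*Proof.* We have $H=UKU'$ with $U,U'$ unitary and $\det(UU')=1$. Replacing $X$ by $U^*XU'^*$, we may assume $H=K$.

Put $E=K-\Phi^*$ and $Y=X+\Phi^*$. Let $T=I+\big((YY^*)^{1/2}-I\big)_+$, so that
$$W(Y)=|T^{-1}Y|^2+2\ln\det T.$$
Since $T\succeq I$, substituting $V=TV'T$ in (2) gives $W(TG)\le W(G)+2\ln\det T$. Therefore
$$W(E+Y)\le\Psi(T^{-1}E)+|T^{-1}Y|^2+2\ln\det T\le\Psi(E)+W(Y).$$
With $\kappa(r)=r^2-\omega(r)$, the left side of (9) is thus at most
$$W(Y)-|X|^2-|\Phi|^2=2\operatorname{Re}\operatorname{tr}(X\Phi)-\sum_j\kappa(\sigma_j(Y)).\tag{10}$$

There are unitaries $U_1,U_2$ for which $U_1^*XU_2$ and $U_2^*\Phi U_1$ are both upper triangular (the periodic Schur form). For invertible $\Phi$, take a Schur basis $U_1$ of $X\Phi$ and obtain $U_2$ from the QR factorization of $\Phi U_1$. The general case follows by compactness.

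Call the two diagonals $x_j$ and $\phi_j$, and put $a_j=2x_j\phi_j$. Then $\prod_j a_j=\det(2X\Phi)$. The diagonal entries of $U_1^*YU_2$ are $x_j+\bar\phi_j$, and
$$|x_j+\bar\phi_j|^2\ge|a_j|+\operatorname{Re}a_j.$$
The moduli of the diagonal entries of a matrix are weakly majorized by its singular values [13], and $\kappa$ is convex and nondecreasing. So (10) is at most
$$\sum_j\Big[\operatorname{Re}a_j-\kappa\Big(\sqrt{|a_j|+\operatorname{Re}a_j}\Big)\Big]=n\ln2-\sum_jc(a_j).\qquad∎$$

**Theorem 1.** *For every $n\ge1$,*
$$\Delta_n=\frac n2\ln2-\frac12\inf_{f\in z\mathcal H^{1/n}}\int c_n(f),\tag{11}$$
*where $f$ is scalar. Moving average noises suffice to approach $\Delta_n$.*

*Proof.* By (4), $L(H)-L(K)$ is the supremum of the integral of the left side of (9) over $X\in z\mathcal H^2$ and $\Phi\in\mathcal H^2$. Hölder's inequality gives $\det(2X\Phi)\in z\mathcal H^{1/n}$. With (5), this proves "$\le$" in (11).

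For the reverse inequality, fix $f\in z\mathcal H^{1/n}$. We may assume $f\not\equiv0$, since $\int c_n(z/2)\le\int c(z/2)=\ln2=c_n(0)$. Replacing $f(z)$ by $f(z^n)$ preserves its boundary distribution, so we may also assume that $z^n$ divides $f$.

Choose measurable $a_j$ with $\prod_j a_j=f$ and $\sum_j c(a_j)=c_n(f)$. By (8), each $a_j$ is integrable. Since $\sum_j\ln|a_j|=\ln|f|$ is integrable, so is each $\ln|a_j|$. Let $\phi_j\in\mathcal H^2$ be outer with $2|\phi_j|^2=|a_j|$. Then
$$f=z^nb\prod_j(2\phi_j^2)$$
for an inner function $b$.

Put $x_1=zb\phi_1$ and $x_j=z\phi_j$ for $j>1$. The functions $\xi_j=2x_j\phi_j/a_j$ have modulus one and product one. Set
$$X=\operatorname{diag}(x_j),\quad\Phi=\operatorname{diag}(\phi_j),\quad\widetilde H=\operatorname{diag}(\xi_j\bar\phi_j),\quad\widetilde K=\Phi^*.$$
Since $|\xi_j\bar\phi_j+x_j|^2=|\bar\phi_j+a_j/(2\phi_j)|^2=|a_j|+\operatorname{Re}a_j$, we have
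$$W(\widetilde H+X)-|X|^2-\Psi(\widetilde K-\Phi^*)-|\Phi|^2=n\ln2-c_n(f).\tag{12}$$

Apply Proposition 3. The first inequality in (6) is strict, so there is a trigonometric polynomial $S_\nu$ with
$$K_\nu^*K_\nu\preceq S_\nu\preceq H_\nu H_\nu^*.$$
By the matrix Fejér–Riesz theorem, $S_\nu$ is a moving average spectrum. Monotonicity in the noise, (4) and (6) give
$$J(S_\nu)-J(S_\nu^{\rm T})\ge\int\big[W(H_\nu+X)-|X|^2-\Psi(K_\nu-\Phi^*)-|\Phi|^2\big]-n\eta_\nu.$$
By (3) and $W(H_\nu)\ge W(K_\nu)$, the integrand is at least $-(|X|+\sqrt n)^2-(|\Phi|+\sqrt n)^2$, which is integrable. Fatou's lemma, (12) and (5) now give $2\Delta_n\ge n\ln2-\int c_n(f)$. ∎

### C. Explicit Bounds and the Sharp Asymptotics

For $a=e^{t+i\tau}$ with $|\tau|\le\pi$, let
$$q(a)=\frac{t^2}2+\frac{\tau^2}4.$$
This is the quadratic part of $\ell$. We solve the extremal problem for $q$ by exhibiting a matching subharmonic minorant, a duality familiar from Poletsky's theory of analytic discs [15]. In the coordinates $(t,\tau)$, the contact set is a Saffman–Taylor finger [16] of relative width $2/3$.

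**Proposition 5.** *The function $F(z)=z(1+z)^{-2/3}$ satisfies $\int q(F)=\pi^2/18$. There is a continuous subharmonic function $u$ on $\mathbb C$ with $u(0)=\pi^2/18$ and $u\le q$ on $\mathbb C\setminus\{0\}$.*

*Proof.* For $|\theta|<\pi$, we have $F(e^{i\theta})=e^{t+i\tau}$ with
$$t=-\tfrac23\ln\big(2\cos\tfrac\theta2\big),\qquad\tau=\tfrac23\theta.\tag{13}$$
The first claim follows from $\int\ln^2|1+z|=\pi^2/12$ and $\int\theta^2=\pi^2/3$.

Since $\operatorname{Re}(zF'/F)\ge2/3$, the map $F$ takes the disc conformally onto a starlike domain $\Omega$. Its boundary is the analytic curve (13), and its complement lies in the sector $|\tau|<2\pi/3$.

Put $p(z)=-\frac23\ln(1+z)$, so that $F=ze^p$. Define $u=q$ off $\Omega$, and in $\Omega$ set
$$u(F(z))=\frac{\pi^2}{18}+\operatorname{Re}\Big[\frac23\sum_{k\ge1}\frac{(-z)^k}{k^2}+\frac{p(z)^2}2\Big].$$
Then $u(0)=\pi^2/18$. The bracket has derivative $pF'/F$, so $u_t-iu_\tau=p$. Using $t=\ln|z|+\operatorname{Re}p$ and $\tau=\arg z+\operatorname{Im}p$, we obtain
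$$\partial_t(q-u)=\ln|z|,\qquad\partial_\tau(q-u)=\tfrac12\arg z-\arg(1+z).\tag{14}$$

Both derivatives vanish on $\partial\Omega$. The two definitions of $u$ agree at $F(1)$, because $\sum_k(-1)^k/k^2=-\pi^2/12$. Hence they agree to first order along all of $\partial\Omega$. So $u$ is $C^1$, is harmonic in $\Omega$, and has positive Laplacian outside. It is therefore subharmonic.

In the upper half disc, $\arg(1+z)\le\frac12\arg z$. By (14), $q-u$ is thus nondecreasing in $|\tau|$. Along the positive real axis it decreases to zero at $F(1)$ and stays zero. This proves $u\le q$. ∎

**Theorem 2.** *Let $\gamma_n=n\int\ell(t/n,\tau/n)$, with $t,\tau$ as in (13). For every $n\ge1$,*
$$\frac n2\ln2-\frac{\gamma_n}2\ \le\ \Delta_n\ \le\ \frac n2\ln2-\frac{\pi^2}{36(n+13)}.\tag{15}$$
*Consequently,*
$$\Delta_n=\frac n2\ln2-\frac{\pi^2}{36n}+O(n^{-2}),$$
*and for every $n\ge2$ the gap lies strictly between $n/2-0.23$ and $n/2$ bits.*

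*Proof.* For the lower bound, take $f=F$ in (11), split it into $n$ equal principal roots, and use (7).

For the upper bound, we show that
$$u(a)\le(n+13)\,c_n(a)\quad\text{for }a=e^{t+i\tau},\ |\tau|\le\pi.\tag{16}$$
Write $t_\pm=\max(\pm t,0)$. The maximum principle gives $u\le\pi^2/4$ in the unit disc, so $u(a)\le t_+^2/2+\pi^2/4$ everywhere. Let $a_1,\dots,a_n$ attain $c_n(a)$.

Suppose first that some $a_j$ lies in $\Pi$. Then
$$13c_n(a)\ge13\big(\ln2-\tfrac12\big)>\pi^2/4.$$
Also, (8) gives $c(a_j)\ge\frac12(\ln|a_j|)_+^2$ for every $j$, so $nc_n(a)\ge t_+^2/2$ by the Cauchy–Schwarz inequality. Adding the two bounds proves (16).

Otherwise, equality holds in (7) for every $a_j$. Their principal arguments sum to $\tau$ modulo $2\pi$, so the sum has modulus at least $|\tau|$. Since $\ell$ is convex and increasing in $|\tau|$,
$$c_n(a)\ge n\,\ell(t/n,\tau/n)\ge\frac{t^2}{2n+t_-}+\frac{\tau^2}{4n}.$$
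Here we used $e^s-1-s\ge s^2/(2+s_-)$ and $-\ln\cos s\ge s^2/2$. If $t\ge-26$, it follows that $(n+13)c_n(a)\ge q(a)\ge u(a)$. If $t<-26$, it follows that $(n+13)c_n(a)\ge338>\pi^2/4\ge u(a)$. This proves (16).

Now let $f\in z\mathcal H^{1/n}$, where as before we may assume $f\not\equiv0$. Subharmonicity gives $u(0)\le\int u(f(rz))$ for $r<1$. The integrands are bounded above by a constant multiple of $1+\sup_r|f(rz)|^{1/n}$, which is integrable by the Hardy–Littlewood maximal theorem [12]. Fatou's lemma and (16) give
$$\frac{\pi^2}{18}\le\int u(f)\le(n+13)\int c_n(f).$$
Together with (11), this proves (15).

Along the curve (13), Taylor's formula gives
$$n\,\ell(t/n,\tau/n)=\frac{q(F)}n+O\Big(\frac{1+|t|^3e^{|t|}}{n^2}\Big).$$
The remainder is integrable, because $e^{|t|}=O(|1+z|^{-2/3})$. Hence $\gamma_n=\pi^2/(18n)+O(n^{-2})$, which gives the expansion.

Finally, $\gamma_n$ is nonincreasing, since $\ell$ is convex and $\ell(0,0)=0$. We have
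$$\gamma_2=2\Big[\frac{\Gamma(2/3)}{\Gamma(5/6)^2}-1\Big]-\frac{24}\pi\int_0^{\pi/6}\ln\cos s\,ds<0.126+0.189=0.315,$$
and $0.315/(2\ln2)<0.23$. ∎

A gap of nearly the same size occurs with feedback almost useless in the reversed direction.

**Corollary 1.** *For $n\ge2$ and $\varepsilon>0$, there are a moving average spectrum $S$ and a power $P$ such that*
$$C_{\rm f}(S^{\rm T},P)\le C(S,P)+\varepsilon,\qquad C_{\rm f}(S,P)\ge C(S,P)+\frac n2\ln2-\beta_n-\varepsilon,$$
*where $\beta_n=-n\int\ln\cos\frac\theta{2n}=\frac{\pi^2}{24n}+O(n^{-3})$.*

*Proof.* Run the construction of Theorem 1 with $f=z^n$, taking every $a_j$ to be the principal $n$th root of $f$. Then $\Phi=I/\sqrt2$, $X=zI/\sqrt2$, and $S_\nu\to I/2$ almost everywhere.

Water-filling $S_\nu$ to level one uses power $P_\nu\to n/2$ and gives
$$2C(S_\nu,P_\nu)-P_\nu=J_\nu:=\int W(S_\nu^{1/2})-n-\int\ln\det S_\nu.$$
Since $W(K_\nu)\le W(S_\nu^{1/2})$, the dual formula in (4) gives
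$$J(S_\nu^{\rm T})-J_\nu\le\int\big[\Psi(K_\nu-\Phi^*)+|\Phi|^2-W(K_\nu)\big]+n\eta_\nu.$$
The right side tends to zero by (3) and bounded convergence.

In the forward direction, use $X$ together with the maximizer $V$ in (2) for $G=H_\nu+X$. The squared singular values of $\widetilde H+X$ are $1+\operatorname{Re}a_j\ge1$, so the power used is $P_\nu'\to n/2$. Since $W(H_\nu)\ge W(S_\nu^{1/2})$,
$$2C_{\rm f}(S_\nu,P_\nu')-P_\nu'-J_\nu\ge\int\big[W(H_\nu+X)-|X|^2-W(H_\nu)\big]-n\eta_\nu.$$
By bounded convergence, the right side tends to $n\ln2-2\beta_n$. Take $P=\max(P_\nu,P_\nu')$ with $\nu$ large, and use $C(S_\nu,P_\nu)\le C(S_\nu,P)\le C_{\rm f}(S_\nu^{\rm T},P)$. ∎

**Example 1.** For a single channel, $c(a)\ge\ln2-\operatorname{Re}a$, and $\int\operatorname{Re}f=0$ for $f\in z\mathcal H^1$. So (11) gives $\Delta_1=0$, in agreement with the reversibility of scalar Gaussian noise. For two channels, Theorem 2 already gives $\Delta_2>0.77$ bit.

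**Example 2.** A first-order moving average on two channels suffices to approach half a bit. With $\rho=\sqrt{1/2+\varepsilon^2}$, the filters
$$H=\begin{bmatrix}\varepsilon&0\\ z/\sqrt2&\varepsilon\end{bmatrix},\qquad K=\begin{bmatrix}\varepsilon^2/\rho&0\\ \varepsilon z/(\sqrt2\rho)&\rho\end{bmatrix}$$
satisfy $HH^*=K^*K=S$ and $\det S=\varepsilon^4$. Let $P=3/2$ and $\varepsilon\to0$. Taking $X=ze_2e_1^{\rm T}/\sqrt2$ and $V=e_1e_1^{\rm T}$ in (1) gives
$$C_{\rm f}(S,P)\ge-2\ln\varepsilon+\tfrac12\ln2-o(1).$$
Taking $\Phi=e_2e_2^{\rm T}/\sqrt2$ in (4) gives $L(K)\le\frac12+o(1)$, and hence
$$C_{\rm f}(S^{\rm T},P)\le-2\ln\varepsilon+o(1).$$
In forward time, the first channel gives the encoder a faint preview of the next noise sample on the second. After reversal the preview becomes an echo, which tells the encoder almost nothing new.

## IV. Conclusion

The feedback capacity of parallel ACGN channels depends on the direction of time of the noise. The largest possible change is given by (11). It falls short of the Cover–Pombra bound on the entire feedback gain by only $\pi^2/(36n)+O(n^{-2})$ nats.

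Two questions remain open. We have not evaluated the infimum in (11) in closed form for any fixed $n\ge2$. Our construction also gives no control of the order or condition number of the noise, so the sharp gap under a bound on either is unknown.
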